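# On minimizers and subdifferentials of sampled convex integrands

Claude

*Autonomous unpublished manuscript*

## Introduction.

This paper concerns the minimization of a convex integral
$$F(x)=\int_\Omega f(x,t)\,d\mu(t),\qquad x\in\mathbf R^d,$$
when only $n$ independently drawn functions $f(\cdot,t_1),\dots,f(\cdot,t_n)$ are known. Komuro [8] studied the convergence of infima of pointwise convergent convex functions. Under a condition (A) on the effective domains, he also proved that $\partial F(x)=\int\partial f(x,t)\,d\mu(t)$ wherever $\partial F(x)\ne\emptyset$. His results need neither smoothness nor Lipschitz continuity. We seek finite sample results of the same kind.

Uniform laws of large numbers are not available for this purpose. The sample average $F_n$ need not converge uniformly to $F$ (Feldman [6]). Even for Lipschitz integrands, $\partial F_n$ need not converge uniformly to $\partial F$ (Tian and Royset [12]).

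In Chapter 1, we assume (A), that $F$ is bounded below, and that $f(x,\cdot)-f(y,\cdot)$ has variance at most $\sigma^2$ whenever $x$ and $y$ are $\varepsilon$-minimizers of $F$. We show that
$$C\,(1+\sigma^2/\varepsilon^2)\,(d+\log(1/\delta))$$
samples suffice to find an $\varepsilon$-minimizer with probability $1-\delta$. Bounds for the minimizers of $F_n$, such as [4], assume Lipschitz continuity. The median-of-means procedures of [9] and [10] allow heavy tails, but their bounds involve the suprema of empirical processes. Our hypothesis involves only two points at a time. We borrow the comparison by medians from [9] and [10], and the use of Helly's theorem from the theory of random convex programs [3].

Chapter 2 contains the main results. There we seek a point $X$ at which $\partial F(X)$ *itself* has a small element. Without smoothness, this does not follow from $X$ being close to a minimizer. Areces, Duchi and Sommers ([1], Question 2) asked whether any rate of convergence is possible for Lipschitz integrands on a compact convex set, and suggested stability as an approach. On a compact convex domain we obtain the following bounds for $\operatorname{dist}(0,\partial F(X))$.

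* For any norm, if the integrand is lower semicontinuous, satisfies (A), and its least subgradient has second moment at most $L^2$ at each point, the bound is $25L\sqrt{(d+\log(1/\delta))/n}$ with probability $1-\delta$ (Theorem 2.5).
* For the Euclidean norm and $L$-Lipschitz integrands, the bound in expectation improves to $6Ld^{1/4}/\sqrt n+4Ld/n$ (Theorem 2.4).

We also show, for Lipschitz integrands, that $\partial F_n$ is close to $\partial F$ at all interior points outside a set of exponentially small expected Monge–Ampère measure (Theorem 2.7). Up to absolute constants, the bound of Chapter 1 is optimal for small $\varepsilon/\sigma$, and Theorem 2.5 is optimal for the maximum norm. We do not determine the optimal dependence on $d$ in Theorem 2.4.

The point $X$ minimizes the sample sum perturbed by a random linear function. This perturbation and its analysis through a Jacobian are due to Chaudhuri, Monteleoni and Sarwate [5], who assume bounded second derivatives. We replace that assumption by the classical positivity of mixed discriminants, which expresses the Jacobian as a sum of nonnegative terms involving at most $d$ samples each. The passage from total variation estimates to sampling errors follows [2]. We also recall, but could not confirm, a later announcement by the authors of [1] of the rate $\sqrt{d/n}$ for Lipschitz integrands by a linear perturbation. No priority is claimed for that special case.

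## Chapter 1. Minimizers of sampled convex integrands.

DEFINITIONS. Let $(\Omega,\mu)$ be a probability space. A *convex integrand* is a function $f:\mathbf R^d\times\Omega\to\mathbf R\cup\{+\infty\}$ which is proper convex in $x$ and measurable in $t$. We write $D(h)$ for the effective domain of $h$. The condition (A) of [8] is
$$\overline{D(f(\cdot,t))}=\overline{D(F)}\ne\emptyset\quad\text{for almost every }t. \tag{A}$$
We discard the exceptional null set. Passing to the affine hull, we assume throughout that $D(F)$ has nonempty interior $U$ and that $d\ge1$. Then each $f(\cdot,t)$ is finite and continuous on $U$, and $\inf_U F=\inf F$.

The points $t_1,\dots,t_n$ are independent with law $\mu$, and $F_n=\frac1n\sum_i f(\cdot,t_i)$. A *procedure* selects a point from the functions $f(\cdot,t_i)$, possibly at random, without knowing $\mu$. The measurability of the minimizers used below follows from the theory of normal integrands [11].

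### § 1.1

We begin with a statement which requires no integrability.

**THEOREM 1.1.** *Let $U\subset\mathbf R^d$ be a nonempty open convex set, let $\varepsilon>0$, and let $k\ge8d$ be an odd integer. Put $p=2^{-56}$. There is a rule, depending only on $U,\varepsilon,k$, which assigns a point $\hat x\in U$ to any convex functions $G_1,\dots,G_{2k}:U\to\mathbf R$ and has the following property.*

*Let $F:U\to\mathbf R$ be convex and bounded below. Suppose that the $G_j$ are independent random convex functions such that*
$$P\big(|G_j(x)-G_j(y)-F(x)+F(y)|>\varepsilon/20\big)\le p$$
*for every $j$ and all $x,y\in U$ with $F(x),F(y)\le\inf F+\varepsilon$. Then*
$$P\big(F(\hat x)\le\inf F+\varepsilon\big)\ge1-e^{-k}.$$

Put $b(y)=|y|^2+1/\operatorname{dist}(y,\mathbf R^d\setminus U)$, where $|\cdot|$ is the Euclidean norm and the second term is omitted if $U=\mathbf R^d$. This function is strictly convex on $U$ and has compact level sets. Hence it has a unique minimizer $\pi(C)$ on every nonempty relatively closed convex set $C\subset U$. An intersection over an empty index set means $U$.

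**LEMMA 1.2.** *Let $C_j$ $(j\in I)$ be finitely many relatively closed convex subsets of $U$ with a common point. Then $\pi(\bigcap_{I}C_j)=\pi(\bigcap_{J}C_j)$ for some $J\subset I$ with $|J|\le d$.*

PROOF. Let $x=\pi(\bigcap_I C_j)$. The convex set $B=\{b<b(x)\}$ and the sets $C_j$ have no common point. By Helly's theorem, some subfamily with at most $d+1$ members has no common point. It includes $B$, since every $C_j$ contains $x$. Let $J$ index its other members. ∎

PROOF of THEOREM 1.1. Put $r=\varepsilon/20$ and $[u]=r\lfloor u/r\rfloor$. Fix a dense sequence $Q$ in $U$. We say that $y$ *beats $x$ at $j$* if $G_j(y)\le G_j(x)-3r$. The rule has three steps.

(a) Let $a$ be the first point of $Q$ which no point of $Q$ beats at $k/4$ or more of the indices $1,\dots,k$. If there is none, put $\hat x=\pi(U)$ and stop.

(b) For $j\le k$, put $D_j=\{y\in U\mid G_j(y)\le[G_j(a)]+4r\}$. Let $S$ consist of the points $\pi(\bigcap_ID_j)$ for all $I\subset\{1,\dots,k\}$ for which the intersection is nonempty. Then $1\le|S|\le2^k$.

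(c) Let $m(x,y)$ be the median of $G_j(x)-G_j(y)$ over $k<j\le2k$. Choose $\hat x\in S$ to minimize $\max_{y\in S}m(x,y)$, breaking ties by a fixed order of the sets $I$.

We may assume $\inf F=0$. We claim that, for fixed $x,y\in U$ with $F(x)\le\varepsilon-r$, the inequality
$$G_j(y)-G_j(x)\ge\min\{F(y),\varepsilon\}-F(x)-r \tag{1.1}$$
fails with probability at most $p$. This follows directly from the hypothesis if $F(y)\le\varepsilon$. Otherwise take $y'\in[x,y]$ with $F(y')=\varepsilon$. With probability at least $1-p$,
$$G_j(y')-G_j(x)\ge\varepsilon-F(x)-r\ge0,$$
and then convexity gives $G_j(y)\ge G_j(y')$. This proves the claim.

Fix $x_0\in Q$ with $F(x_0)<r$. Call an index $j\le k$ *wrong at $y$* if (1.1) fails with $x=x_0$. For the ten integers $-2\le l\le7$, put
$$C_j(l)=\{y\in U\mid G_j(y)\le[G_j(x_0)]+lr\}.$$
A point of the form $\pi(\bigcap_{j\in J}C_j(l_j))$ with $J\subset\{1,\dots,k\}$ and $|J|\le d$ is called *basic*. By Lemma 1.2, a point of this form is basic even if $|J|>d$.

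There are at most $11^k$ choices of $J$ and $(l_j)_{j\in J}$. For each choice, the basic point, when it exists, is determined by the $G_j$ with $j\in J$. If $k/4$ or more indices are wrong at it, then at least $k/8$ of them lie outside $J$. By independence, this has probability at most $2^kp^{k/8}$. Thus, except with probability $(22/128)^k$,
$$\text{fewer than }k/4\text{ indices are wrong at each basic point.} \tag{1.2}$$

Assume (1.2). If $y$ beats $x_0$ at all indices of a set $I$, then $y\in\bigcap_IC_j(-2)$. Every $j\in I$ is wrong at the basic point $\pi(\bigcap_IC_j(-2))$, so $|I|<k/4$. Hence $x_0$ is eligible in (a), and $a$ exists.

Each of $a$ and $x_0$ beats the other at fewer than $k/4$ indices. Therefore
$$I=\{j\le k\mid |G_j(a)-G_j(x_0)|<3r\}$$
has more than $k/2$ elements. For $j\in I$ we have $D_j=C_j(l_j)$ with $1\le l_j\le7$, and in particular $x_0\in D_j$. So $z=\pi(\bigcap_ID_j)$ is a basic point which belongs to $S$. By (1.2), some $j\in I$ is not wrong at $z$, and
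$$\min\{F(z),\varepsilon\}-2r<G_j(z)-G_j(x_0)\le7r.$$
Thus $F(z)<9r$.

Now condition on $G_1,\dots,G_k$, which determine $S$ and $z$. Except with probability $4^kp^{k/2}=2^{-26k}$, for every $y\in S$ the inequality (1.1) with $x=z$ holds for more than half of the indices $k<j\le2k$. In that case
$$m(y,z)>\min\{F(y),\varepsilon\}-10r\qquad(y\in S).$$
Since $m(z,y)=-m(y,z)<10r$ for all $y\in S$, step (c) gives $m(\hat x,z)<10r$. Consequently $\min\{F(\hat x),\varepsilon\}<20r=\varepsilon$. The two exceptional probabilities add up to less than $e^{-k}$. ∎

### § 1.2

**THEOREM 1.3.** *There is an absolute constant $C$ with the following property. Let $f$ be a convex integrand with (A), let $F$ be bounded below, and let $\varepsilon>0$ and $0<\delta<1$. Suppose that*
$$\operatorname{Var}\big(f(x,\cdot)-f(y,\cdot)\big)\le\sigma^2$$
*for all $x,y\in U$ with $F(x),F(y)\le\inf F+\varepsilon$. If*
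$$n\ge C(1+\sigma^2/\varepsilon^2)(d+\log(1/\delta)),$$
*then a procedure depending only on $U,\varepsilon,\delta$ finds $\hat x$ with $F(\hat x)\le\inf F+\varepsilon$ with probability at least $1-\delta$.*

PROOF. Let $k$ be the least odd integer with $k\ge8d+\log(1/\delta)$. Take $2k$ disjoint groups of $N=\lfloor n/(2k)\rfloor$ samples, and let $G_j$ be the average of $f(\cdot,t_i)$ over the $j$-th group. For $C$ large enough, $N\ge\max\{1,400\sigma^2/(p\varepsilon^2)\}$. Chebyshev's inequality then gives the hypothesis of Theorem 1.1. ∎

REMARK. The hypothesis is local. If it holds with $\sigma^2=B\varepsilon$, the number of samples is of order $(1+B/\varepsilon)(d+\log(1/\delta))$. We have not optimized $C$, and we make no claim about the computational cost of the procedure.

EXAMPLE 1. The following construction, essentially from [6], shows that an arbitrary minimizer of $F_n$ cannot be used in either chapter. Let $K$ be the closed unit disc in $\mathbf R^2$. Take unit vectors $v_j$ and numbers $0<h_j<1$ such that the caps $\{x\in K\mid\langle x,v_j\rangle\ge1-h_j\}$, $j=1,2,\dots$, are disjoint. Let $t=(t(j))_j$ be a sequence of independent fair bits, and put
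$$f(x,t)=\sum_j t(j)\,(\langle x,v_j\rangle-1+h_j)^+\qquad(x\in K),$$
with $f=+\infty$ outside $K$. This integrand is $1$-Lipschitz on $K$.

Almost surely there is a $j$ with $t_1(j)=\dots=t_n(j)=0$. Then $v_j$ minimizes $F_n$, but $\operatorname{dist}(0,\partial F(v_j))\ge1/2$. If each summand is divided by its $h_j$, the values on $K$ lie in $[0,1]$ and $v_j$ still minimizes $F_n$, but $F(v_j)=\inf F+1/2$.

## Chapter 2. Subdifferentials of sampled convex integrands.

DEFINITIONS. In this chapter $K\subset\mathbf R^d$ is a compact convex set with nonempty interior $U$. A function on $K$ is taken to be $+\infty$ outside $K$. We fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. For a proper convex function $h$, put
$$|\partial h|(x)=\inf\{\|\xi\|_*\mid\xi\in\partial h(x)\},\qquad \inf\emptyset=+\infty.$$
By the Hahn–Banach theorem, for $x\in D(h)$,
$$|\partial h|(x)=\sup_{y\ne x}\frac{(h(x)-h(y))^+}{\|x-y\|}. \tag{2.1}$$
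A convex integrand is *$L$-Lipschitz on $K$*, where $L>0$, if $D(f(\cdot,t))=D(F)=K$ and each $f(\cdot,t)$ is $L$-Lipschitz there.

If $h$ is convex and continuous on $K$, its conjugate $h^*$ is finite everywhere, and hence differentiable almost everywhere. So for almost every $\xi$ the function $h-\langle\xi,\cdot\rangle$ has the unique minimizer
$$X(h,\xi)=\nabla h^*(\xi)\in K.$$
Random vectors $\xi$ will always have a density and be independent of the sample. For random points $X,Y$, we write $d_{TV}(X,Y)=\sup_A|P(X\in A)-P(Y\in A)|$, the supremum being over Borel sets.

### § 2.1

The first theorem concerns fixed functions. It bounds the total influence of the summands on the law of the perturbed minimizer.

**THEOREM 2.1.** *Let $h_1,\dots,h_n$ be convex functions on $K$ which are $L$-Lipschitz for the Euclidean norm, and put $h=\sum_ih_i$. Let $\xi$ be a centered Gaussian vector with covariance $s^2I$, where $s>0$. Then*
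$$\sum_{i=1}^n d_{TV}\big(X(h,\xi),\,X(h-h_i,\xi)\big)\le d+\frac{2nL}{s}.$$

We need two lemmas, which will also be used for general norms. The first is the positivity of mixed discriminants.

**LEMMA 2.2.** *Let $A_0,A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices. There are numbers $\Delta_J\ge0$, indexed by $J\subset\{1,\dots,n\}$, such that*
$$\det\Big(A_0+\sum_{i\in I}A_i\Big)=\sum_{J\subset I}\Delta_J\qquad\text{for all }I\subset\{1,\dots,n\}.$$
*Each $\Delta_J$ is a polynomial in the entries of $A_0$ and $A_j$ $(j\in J)$, and $\Delta_J=0$ if $|J|>d$.*

PROOF. Write each $A_i$ as a sum of matrices $vv^T$. By the Cauchy–Binet formula, $\det(A_0+\sum w_iA_i)$ is a polynomial in $w$ of degree at most $d$ with nonnegative coefficients. Let $\Delta_J$ be the sum of the coefficients of the monomials whose variables are exactly the $w_j$ with $j\in J$. ∎

Next we fix a method of smoothing. Take open convex polytopes $P_m$ with $\overline{P_m}\subset P_{m+1}$ and $\bigcup_mP_m=U$. Write $P_m=\{\ell_1>0,\dots,\ell_N>0\}$, where the $\ell_j$ are affine and at most $1$ on $P_m$. Put $\varphi_m=-c_m\sum_j\log\ell_j$, with $c_m>0$ so small that $\varphi_m\le1/m$ on $P_{m-1}$.

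Then $\varphi_m\ge0$, its Hessian is positive definite, and it tends to $+\infty$ at the boundary of $P_m$. Hence, for every smooth convex $g$ on $\mathbf R^d$, the gradient of $\Phi=\varphi_m+g$ is a diffeomorphism of $P_m$ onto $\mathbf R^d$. If $\xi$ has density $\nu$, then $(\nabla\Phi)^{-1}(\xi)$ has density
$$\nu(\nabla\Phi(x))\det\nabla^2\Phi(x),\qquad x\in P_m. \tag{2.2}$$

Choose $\eta_m\downarrow0$ so that the $2\eta_m$-neighborhood of $P_m$ lies in $K$. Extend an $L$-Lipschitz convex function $h$ on $K$ to $\mathbf R^d$ by $\inf_{y\in K}(h(y)+L\|x-y\|)$. Let $h^{(m)}$ be the convolution of this extension with a fixed smooth probability density supported in the ball of radius $\eta_m$. It is smooth, convex and $L$-Lipschitz, and $|h^{(m)}-h|\le L\eta_m$ on $K$.

**LEMMA 2.3.** *Let $g_m$ be smooth convex functions on $\mathbf R^d$ which converge uniformly on $K$ to $g$.*

*(i) If $x_m\in P_m$ and $x_m\to x$, then $|\partial g|(x)\le\liminf_m\|\nabla(\varphi_m+g_m)(x_m)\|_*$.*

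*(ii) For almost every $\xi$, the points $(\nabla(\varphi_m+g_m))^{-1}(\xi)$ converge to $X(g,\xi)$.*

PROOF. Suppose that, along a subsequence, $x_m\to x$ and $\xi_m=\nabla(\varphi_m+g_m)(x_m)\to\xi$. For $y\in U$ and large $m$, convexity and $\varphi_m\ge0$ give
$$\varphi_m(y)+g_m(y)\ge g_m(x_m)+\langle\xi_m,y-x_m\rangle.$$
Hence $g(y)\ge g(x)+\langle\xi,y-x\rangle$ on $U$, and by continuity on $K$. Thus $\xi\in\partial g(x)$. This proves (i). It also shows that every cluster point in (ii) minimizes $g-\langle\xi,\cdot\rangle$, and this minimizer is unique for almost every $\xi$. ∎

PROOF of THEOREM 2.1. Put $\kappa=L/s$. We may assume $\kappa\le1$, since each term on the left is at most $1$. The distance $d_{TV}$ is lower semicontinuous under convergence in law. By Lemma 2.3 (ii), it therefore suffices to prove, for fixed $m$, that
$$\sum_i d_{TV}\big((\nabla\Phi)^{-1}(\xi),(\nabla\Phi_i)^{-1}(\xi)\big)\le d+2n\kappa, \tag{2.3}$$
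where $\Phi=\varphi_m+\sum_jh_j^{(m)}$ and $\Phi_i=\Phi-h_i^{(m)}$.

Let $\gamma$ be the density of $\xi$. By (2.2), the difference of the two densities in the $i$-th term is $u_i+v_i$, where
$$u_i=\gamma(\nabla\Phi)\,(\det\nabla^2\Phi-\det\nabla^2\Phi_i),\qquad v_i=(\gamma(\nabla\Phi)-\gamma(\nabla\Phi_i))\det\nabla^2\Phi_i.$$
Apply Lemma 2.2 at each point, with $A_0=\nabla^2\varphi_m$ and $A_j=\nabla^2h_j^{(m)}$. It gives $u_i=\gamma(\nabla\Phi)\sum_{J\ni i}\Delta_J\ge0$. Each nonzero $\Delta_J$ occurs for at most $d$ indices $i$, so
$$\sum_i\int u_i\,dx\le d\int\gamma(\nabla\Phi)\det\nabla^2\Phi\,dx=d.$$

To estimate $v_i$, put $g=\nabla h_i^{(m)}$, $Y=-\langle\nabla\Phi_i,g\rangle/s^2$ and $p_i=\gamma(\nabla\Phi_i)\det\nabla^2\Phi_i$. For $\tau\ge0$,
$$\gamma(\nabla\Phi_i+\tau g)=\gamma(\nabla\Phi_i)\exp\big(\tau Y-\tau^2|g|^2/(2s^2)\big).$$
The density (2.2) associated with $\Phi_i+\tau h_i^{(m)}$ has integral $1$, and its Hessian determinant is at least $\det\nabla^2\Phi_i$. Taking $\tau=1/\kappa$ and using $|g|\le L$, we obtain
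$$\int e^{Y/\kappa}p_i\,dx\le e^{1/2}.$$
On the other hand, the case $\tau=1$ and the convexity of the exponential function give
$$v_i^+\le(e^Y-1)^+p_i\le\kappa e^{Y/\kappa}p_i.$$
Thus $\int v_i^+dx\le2\kappa$. The $i$-th term of (2.3) equals $\int(u_i+v_i)^+dx$, so (2.3) follows. ∎

For an integrand $f$ which is Lipschitz on $K$, we use the following notation. Let $f^{(m)}(\cdot,t)$ be the smoothing of $f(\cdot,t)$, and let $F^{(m)}=\int f^{(m)}(\cdot,t)\,d\mu(t)$. Its derivatives may be taken under the integral sign, since those of $f^{(m)}$ are bounded. Put
$$\Phi=\varphi_m+\sum_if^{(m)}(\cdot,t_i),\qquad X_m=(\nabla\Phi)^{-1}(\xi),\qquad a_m=\nabla\varphi_m+n\nabla F^{(m)}.$$
The map $a_m$ is not random. With $X=X(nF_n,\xi)$, Lemma 2.3 gives, almost surely,
$$X_m\to X,\qquad n\,|\partial F|(X)\le\liminf_m\|a_m(X_m)\|_*. \tag{2.4}$$

**THEOREM 2.4.** *Let $f$ be a convex integrand which is $L$-Lipschitz on $K$ for the Euclidean norm. Let $\xi$ be a centered Gaussian vector with covariance $s^2I$, where $s=3L\sqrt n\,d^{-1/4}$. Then $X=X(nF_n,\xi)$ satisfies*
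$$E\,|\partial F|(X)\le\frac{6Ld^{1/4}}{\sqrt n}+\frac{4Ld}{n}.$$

PROOF. Fix $m$. Put $\theta(x)=a_m(x)/|a_m(x)|$, with $\theta(x)=0$ if $a_m(x)=0$, and
$$q(x,t)=\langle\nabla F^{(m)}(x)-\nabla f^{(m)}(x,t),\theta(x)\rangle.$$
Then $|q|\le2L$, and $\int q(x,t)\,d\mu(t)=0$ for every $x\in P_m$. Since $\nabla\Phi(X_m)=\xi$,
$$|a_m(X_m)|\le|\xi|+\sum_iq(X_m,t_i).$$

Define $X_m^i$ in the same way as $X_m$, but omitting the $i$-th sample. It is independent of $t_i$, so $E\,q(X_m^i,t_i)=0$. Given the sample, replacing $X_m^i$ by $X_m$ changes the expectation of $q(\cdot,t_i)$ by at most $4L$ times the total variation distance of their conditional laws. Hence (2.3) gives
$$E|a_m(X_m)|\le s\sqrt d+4L\Big(d+\frac{2nL}{s}\Big)\le6L\sqrt n\,d^{1/4}+4Ld.$$
The theorem follows from (2.4) and Fatou's lemma. ∎

### § 2.2

We now allow an arbitrary norm and remove the Lipschitz condition.

**THEOREM 2.5.** *Let $f$ be a convex integrand with (A) such that $K=\overline{D(F)}$ is compact and each $f(\cdot,t)$ is lower semicontinuous. Put $\rho(x,t)=|\partial f(\cdot,t)|(x)$, and suppose that, for some $L>0$,*
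$$\int_\Omega\rho(x,t)^2\,d\mu(t)\le L^2\qquad\text{for every }x\in U.$$
*For a real number $k\ge d$, put*
$$M=L\sqrt{\frac n{2k}},\qquad \tilde f(x,t)=\inf_{y\in K}\big(f(y,t)+M\|x-y\|\big)\quad(x\in K).$$
*Let $\xi$ have density proportional to $\exp(-\|\xi\|_*/(2M))$, and let $X$ minimize $\sum_i\tilde f(\cdot,t_i)-\langle\xi,\cdot\rangle$ over $K$. Then*
$$P\Big(|\partial F|(X)\le25L\sqrt{k/n}\Big)\ge1-e^{-k}.$$

REMARK. By the subdifferential formula of [8] quoted in the Introduction, on this event there is a summable selector $\zeta(t)\in\partial f(X,t)$ with $\|\int\zeta\,d\mu\|_*\le25L\sqrt{k/n}$. The bound does not depend on the size of $K$, and $\sup_x\rho(x,t)$ may be infinite for almost every $t$.

The essential step is the following proposition.

**PROPOSITION 2.6.** *Let $f$ be a convex integrand which is $M$-Lipschitz on $K$, and suppose that*
$$\operatorname{Var}\big(f(x,\cdot)-f(y,\cdot)\big)\le\sigma^2\|x-y\|^2\qquad(x,y\in K).$$
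*Let $k\ge d$ and $1/\beta=\max\{\sigma\sqrt{n/k},\,2M\}$. If $\xi$ has density proportional to $e^{-\beta\|\xi\|_*}$, then $X=X(nF_n,\xi)$ satisfies*
$$P\Big(|\partial F|(X)>\frac{15k}{\beta n}\Big)\le e^{-k}.$$

PROOF. The density of $\xi$ is $\nu_\beta(\xi)=c\beta^de^{-\beta\|\xi\|_*}$, where $c$ does not depend on $\beta$. We will compare it with $\nu_{\beta/2}$.

Fix $m$ and $x\in P_m$. Write $\nabla\Phi(x)=a+Z$, where
$$a=a_m(x),\qquad Z=\sum_iZ_i,\qquad Z_i=\nabla f^{(m)}(x,t_i)-\nabla F^{(m)}(x).$$
Let $\|\theta\|=1$. The variable $\beta\langle Z_i,\theta\rangle$ has mean zero and absolute value at most $1$. Its variance is at most $\beta^2\sigma^2\le k/n$. To see this, apply Minkowski's integral inequality to the difference quotients of $f^{(m)}$ in the direction $\theta$, and pass to the limit by bounded convergence.

For $|J|\le d$, let $E_J$ be the conditional expectation given $(t_j)_{j\in J}$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
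$$E_J\,e^{\beta\langle Z,\theta\rangle}\le e^{|J|}(1+k/n)^n\le e^{2k}. \tag{2.5}$$
Choosing $\theta$ with $\langle a,\theta\rangle=-\|a\|_*$, we obtain
$$E_J\,e^{-\beta\|a+Z\|_*}\le e^{2k}e^{-\beta\|a\|_*}. \tag{2.6}$$

The unit sphere has a $\frac12$-net $N$ of at most $5^d$ points, and $\|Z\|_*\le2\max_{\theta\in N}\langle Z,\theta\rangle$. By (2.5), $E_J\,e^{\beta\|Z\|_*/2}\le5^de^{2k}$. The triangle inequality and Jensen's inequality now give
$$E_J\,e^{-\beta\|a+Z\|_*/2}\ge5^{-d}e^{-2k}e^{-\beta\|a\|_*/2}. \tag{2.7}$$
Combining (2.6) and (2.7), we have
$$e^{\beta\|a\|_*/2}\,E_J\,\nu_\beta(\nabla\Phi(x))\le10^de^{4k}\,E_J\,\nu_{\beta/2}(\nabla\Phi(x)). \tag{2.8}$$

By Lemma 2.2, $\det\nabla^2\Phi(x)=\sum_{|J|\le d}\Delta_J$, where $\Delta_J$ is nonnegative and depends only on $x$ and $(t_j)_{j\in J}$. Multiply (2.8) by $\Delta_J$, take expectations, and sum over $J$. This yields
$$e^{\beta\|a_m(x)\|_*/2}\,E\big[\nu_\beta(\nabla\Phi(x))\det\nabla^2\Phi(x)\big]\le10^de^{4k}\,E\big[\nu_{\beta/2}(\nabla\Phi(x))\det\nabla^2\Phi(x)\big].$$
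Now integrate over $x\in P_m$. By (2.2), the expression in brackets on the left is the conditional density of $X_m$ given the sample. The one on the right is also a probability density for every sample. Hence
$$E\exp\big(\beta\|a_m(X_m)\|_*/2\big)\le10^de^{4k}\le e^{13k/2}.$$
By (2.4) and Fatou's lemma, $E\exp(\beta n|\partial F|(X)/2)\le e^{13k/2}$. Markov's inequality completes the proof. ∎

PROOF of THEOREM 2.5. The supremum in (2.1) and the infimum defining $\tilde f$ may be taken over a countable dense subset of $U$. Thus $\rho$ and $\tilde f$ are measurable in $t$. The graph of $\partial f(\cdot,t)$ is closed, so $\rho(\cdot,t)$ is lower semicontinuous. By Fatou's lemma, the moment bound holds at every $x\in K$.

In particular, for each $x\in K$ and almost every $t$, the value $f(x,t)$ is finite and
$$f(x,t)-f(y,t)\le\rho(x,t)\|x-y\|\qquad(y\in K). \tag{2.9}$$
Comparing $x$ with an interior point, we see that $f(x,\cdot)$ is summable. So is $\tilde f(x,\cdot)$, which lies between $f(x,\cdot)-\rho(x,\cdot)\operatorname{diam}K$ and $f(x,\cdot)$. Hence $\tilde f$ is a convex integrand which is $M$-Lipschitz on $K$. Let $\tilde F$ be its integral.

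If $\rho(x,t)\le M$, then (2.9) gives
$$f(y,t)+M\|z-y\|\ge f(x,t)-\rho(x,t)\|z-x\|\qquad(y,z\in K).$$
In this case $\tilde f(x,t)=f(x,t)$ and
$$\tilde f(x,t)-\tilde f(z,t)\le\rho(x,t)\|x-z\|.$$
The last inequality also holds if $\rho(x,t)>M$, by the Lipschitz property. Exchanging $x$ and $z$, we obtain
$$\int(\tilde f(x,t)-\tilde f(z,t))^2\,d\mu(t)\le2L^2\|x-z\|^2.$$
Proposition 2.6 therefore applies to $\tilde f$ with $\sigma=\sqrt2L$ and $1/\beta=2M$. With probability at least $1-e^{-k}$,
$$|\partial\tilde F|(X)\le15\sqrt2\,L\sqrt{k/n}.$$

It remains to compare $F$ with $\tilde F$. For $x,y\in K$ and almost every $t$,
$$f(x,t)-f(y,t)\le\tilde f(x,t)-\tilde f(y,t)+\frac{2\rho(x,t)^2}{M}\|x-y\|.$$
If $\rho(x,t)\le M$, this follows from $\tilde f(x,t)=f(x,t)$ and $\tilde f\le f$. Otherwise it follows from (2.9), the Lipschitz property of $\tilde f$, and $\rho+M\le2\rho^2/M$. Integrating and using (2.1), we get
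$$|\partial F|(x)\le|\partial\tilde F|(x)+2L^2/M\qquad\text{for every }x\in K.$$
Since $2L^2/M=2\sqrt2\,L\sqrt{k/n}$ and $17\sqrt2<25$, the theorem is proved. ∎

### § 2.3

Finally we compare the whole sets $\partial F_n(x)$ and $\partial F(x)$. Let $d_H$ be the Hausdorff distance for $\|\cdot\|_*$. By Example 1, there may be interior points where $d_H(\partial F_n(x),\partial F(x))\ge1/2$, however large $n$ is. The next theorem shows that very few linear perturbations of $F_n$ have a minimizer at such a point.

**THEOREM 2.7.** *Let $f$ be a convex integrand which is $L$-Lipschitz on $K$. Let $0<\varepsilon\le1$ and $n\ge8d/\varepsilon$, and put*
$$B_n=\{x\in U\mid d_H(\partial F_n(x),\partial F(x))>\varepsilon L\}.$$
*Then*
$$E\,\operatorname{vol}\Big(\bigcup_{x\in B_n}\partial F_n(x)\Big)\le2\Big(\frac9\varepsilon\Big)^de^{-n\varepsilon^2/32}\operatorname{vol}\{\xi\mid\|\xi\|_*\le L\}.$$

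PROOF. For a finite convex function $h$ on $U$, the Monge–Ampère measure
$$\operatorname{MA}(h)(A)=\operatorname{vol}\Big(\bigcup_{x\in A}\partial h(x)\Big)$$
is a Borel measure on $U$. It has density $\det\nabla^2h$ when $h$ is smooth. Locally uniform convergence of convex functions implies convergence of these measures against continuous functions with compact support ([7], Chapter 1).

Put $h_i=f(\cdot,t_i)/n$ and
$$\lambda_J=\sum_{I\subset J}(-1)^{|J\setminus I|}\operatorname{MA}\Big(\sum_{i\in I}h_i\Big).$$
Then $\operatorname{MA}(F_n)=\sum_J\lambda_J$, and $\lambda_J$ depends measurably on $(t_j)_{j\in J}$ alone. For smooth $h_i$, its density is the number $\Delta_J$ of Lemma 2.2, with $A_0=0$ and $A_i=\nabla^2h_i$. By smoothing, we conclude in general that $\lambda_J\ge0$, and that $\lambda_J=0$ for $|J|>d$.

The support functions of the subdifferentials are the directional derivatives. Thus
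$$d_H(\partial F_n(x),\partial F(x))=\sup_{\|\theta\|=1}|F_n'(x;\theta)-F'(x;\theta)|,$$
which is jointly measurable in $x$ and the sample. Here $F_n'(x;\theta)$ is an average of $n$ independent variables with values in $[-L,L]$ and mean $F'(x;\theta)$. The difference of the two derivatives is $2L$-Lipschitz in $\theta$.

Take an $\varepsilon/4$-net of the unit sphere with at most $(9/\varepsilon)^d$ points. If $x\in B_n$, the absolute difference exceeds $\varepsilon L/2$ at some point of the net. For $|J|\le d$, the samples indexed by $J$ contribute at most $2Ld/n\le\varepsilon L/4$ to it. Hoeffding's inequality for the remaining samples gives, for every $x\in U$,
$$P\big(x\in B_n\mid(t_j)_{j\in J}\big)\le\eta:=2(9/\varepsilon)^de^{-n\varepsilon^2/32}.$$
By Fubini's theorem, $E\,\lambda_J(B_n)\le\eta\,E\,\lambda_J(U)$. Summing over $J$ gives
$$E\,\operatorname{MA}(F_n)(B_n)\le\eta\,E\,\operatorname{MA}(F_n)(U).$$
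All subgradients of $F_n$ on $U$ have norm at most $L$, and the theorem follows. ∎

EXAMPLE 2. We verify the optimality assertions of the Introduction by the standard testing arguments of [13], Chapter 2. Let $K=[-1,1]^d$ with the maximum norm, let $\Omega=\{\pm e_1,\dots,\pm e_d\}$, and let $f(x,t)=\langle t,x\rangle$ on $K$. For every $\mu$, Theorem 1.3 applies with $\sigma=2$, and Theorem 2.5 applies with $L=1$.

Let $0<\delta\le e^{-3}$, $k=d+\log(1/\delta)$ and $n\ge k$. We show that for every procedure with values in $K$ there is a $\mu$ for which, with probability greater than $\delta$,
$$2\,|\partial F|(\hat x)\ge F(\hat x)-\inf F\ge\tfrac1{30}\sqrt{k/n}. \tag{2.10}$$
The first inequality always holds, by (2.1).

For $v\in\{\pm1\}^d$ and $0<\alpha\le1/2$, put $\mu_v(\pm e_i)=(1\pm\alpha v_i)/(2d)$. The corresponding integral satisfies
$$F_v(x)-\inf F_v=\frac\alpha d\sum_i(1+v_ix_i).$$
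If $v$ and $v'$ differ in $j$ coordinates, the relative entropy of $\mu_v^n$ with respect to $\mu_{v'}^n$ is
$$\frac{nj\alpha}{d}\log\frac{1+\alpha}{1-\alpha}\le\frac{3nj\alpha^2}{d}.$$

Suppose first that $d\ge k/2$, and take $\alpha^2=d/(6n)$. By Pinsker's inequality, changing one coordinate of $v$ changes the law of the sample by at most $1/2$ in total variation. Hence, for uniformly random $v$, each event $v_i\hat x_i\ge0$ has probability at least $1/4$. It follows that, for some $v$, at least $d/8$ of these events occur with probability at least $1/7>\delta$. In that case $F_v(\hat x)-\inf F_v\ge\alpha/8$, which gives (2.10).

Suppose next that $\log(1/\delta)\ge k/2$. Take $\alpha^2=\log(1/\delta)/(6n)$ and any $v$. At each point of $K$, the excesses of $F_v$ and $F_{-v}$ over their infima add up to $2\alpha$. By the Bretagnolle–Huber inequality, for one of these two measures the excess at $\hat x$ is at least $\alpha$ with probability at least
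$$\tfrac14e^{-3n\alpha^2}=\tfrac14\sqrt\delta>\delta.$$
This again gives (2.10).
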